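# A short proof of generic identifiability for scalar switching Markov state-space models with a sufficiently rich input

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar Switching Markov State-Space Model (SMSSM) has been claimed to be identifiable, up to relabeling of its regimes, under two constraints: a known input-state-output relation at time zero, and positive transition probabilities. As a statement about every parameter and every input, this is false. We prove it for almost every parameter, which is the usual meaning of structural identifiability, provided that the horizon is at least four and the input satisfies a rank condition. The proof is self-contained and rests on one linear identity between consecutive observations. The rank condition cannot be weakened: without it, no parameter is identifiable. For richer inputs, the same identity covers every model with distinct regimes and nonzero state-transition and observation coefficients. As an illustration, we show that the two constraints leave the scale of a battery state of charge model undetermined.

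*Keywords:* Switching Markov state-space model, Structural identifiability, Gaussian mixture, Persistent excitation

## 1. Introduction

In a SMSSM, a hidden Markov chain selects the coefficients of a linear Gaussian system at each time. These coefficients can be interpreted only if the law of the observations determines them. The main theoretical result of [1], its Proposition 1, asserts that two constraints, recalled in Section 3, make the scalar model "globally structurally identifiable".

The definition written in [1] allows no exceptional parameter or input. At that literal strength the assertion is false, as Section 4 shows, so we cannot prove it. In system identification, however, a structural property is usually required only for almost every parameter [2, 3]. This leaves three questions, all considered under the constraints of [1].

1. **Structural identifiability:** Is almost every parameter identifiable? It is, from a single input sequence $u_{0:T}$ in $\mathbb R^n$, if $T\ge4$ and the vectors $(u_{t-1},u_t)$ span $\mathbb R^{2n}$ (Proposition 1).
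2. **Choice of the input:** Can a poorer input suffice? No parameter is identifiable from an input for which these vectors do not span (Proposition 2).
3. **Equal variances:** Can regimes with a common noise level be separated? They can, if they are distinct and nondegenerate, and the input is rich enough (Proposition 3).

The argument of [1] describes equivalent models as rescalings of the state and splits a model with known switches into non-switching models. It then invokes the mixture theorem of Yakowitz and Spragins [4] and an external lemma on Markov chains. We keep two of its ideas: the observations form a Gaussian mixture, and the initial constraint fixes the scale. The fact needed from [4] is reproved in a few lines. The other steps are replaced by one identity, whose covariances give the regimes and whose expectation gives the coefficients. No description of equivalent systems, Kalman filter or stationary distribution is needed.

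The ingredients are classical. Eliminating the state, using a past output as an instrument, and requiring persistent excitation are standard for linear systems [5]. Recovering a measurement variance from the covariances of three observations goes back at least to [6, 7]. More recently, Balsells-Rodas and coauthors [8, 9, 10] have identified nonlinear switching systems by mixture arguments. Their observation equations do not depend on the regime, so their theorems do not cover the present model. The realization theory of [11] treats the switches as known.

Section 2 recalls the model, and Section 3 contains the whole proof of the main result. Section 4 gives the counterexamples, Section 5 treats equal variances, and Section 6 examines the battery model. Section 7 discusses the scope of the results.

## 2. Switching Markov State-Space Models

Let $S_t$ be a Markov chain on $\{1,\dots,\kappa\}$ with transition matrix $P$. Its initial distribution plays no role below. Given known inputs $u_t\in\mathbb R^n$ and a known $X_0=x_0$, the scalar state and observation satisfy

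$$X_t=A(S_t)X_{t-1}+B(S_t)u_t+\omega_t,\qquad 1\le t\le T,\tag{1}$$

$$Y_t=C(S_t)X_t+D(S_t)u_t+\varepsilon_t,\qquad 0\le t\le T.\tag{2}$$

Here $B(i)$ and $D(i)$ are row vectors. Given the chain, all the noises $\omega_t$ and $\varepsilon_t$ are independent centered Gaussian variables, with positive variances $\sigma_X^2(S_t)$ and $\sigma_Y^2(S_t)$. The parameter is $\Theta=(P,\Gamma)$, where

$$\Gamma(i)=\big(A(i),B(i),\sigma_X(i),C(i),D(i),\sigma_Y(i)\big).$$

We use the abbreviations

$$G(i)=C(i)B(i)+D(i),\qquad r(i)=\sigma_Y^2(i),\qquad v(i)=C(i)^2\sigma_X^2(i)+\sigma_Y^2(i).\tag{3}$$

## 3. Identifiability of a SMSSM

Fix $\kappa$ and known values $x_0\ne0$, $u_0\ne0$ and $y_0$. We call $\Theta$ *admissible* if it satisfies the two constraints of [1]:

- **(C1)** $y_0=C(i)x_0+D(i)u_0$ for all $i$.
- **(C2)** $P(i,j)>0$ for all $i,j$.

An admissible $\Theta$ is *identifiable* from an input if every admissible $\Theta^*$ giving the same law of $Y_{0:T}$ equals $\Theta$ after a relabeling of the regimes. Our positive results use only the law of $Y_{1:T}$.

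Put $z_t=(u_{t-1},u_t)$, and consider the following conditions:

- **(R)** The vectors $z_1,\dots,z_T$ span $\mathbb R^{2n}$.
- **(N)** $A(i)C(i)\ne0$ for all $i$.
- **(V)** $r(i)\ne r(j)$ and $v(i)\ne v(j)$ whenever $i\ne j$.

Almost every admissible parameter satisfies (N) and (V). Indeed, (C1) expresses $C(i)$ as a nonconstant affine function of $D(i)$. In the remaining free coordinates, each excluded equality is the zero set of a nonzero polynomial. Neither (N) nor (V) will be assumed of the competitor $\Theta^*$.

### 3.1. Case of a given sequence of Markov states

Condition on a path $S_{1:T}=s_{1:T}$. Then $Y_{1:T}$ is Gaussian, with some mean $m$ and covariance matrix $\Sigma$. Substituting (1) into (2) gives

$$Y_t=C(s_t)A(s_t)X_{t-1}+G(s_t)u_t+\eta_t,\tag{4}$$

where $\eta_t=C(s_t)\omega_t+\varepsilon_t$ has variance $v(s_t)$ and is independent of the past. In particular,

$$\Sigma_{1,1}=v(s_1),\qquad \Sigma_{1,2}=C(s_2)A(s_2)C(s_1)\sigma_X^2(s_1).\tag{5}$$

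Assume (N), and put $\alpha_t=C(s_t)A(s_t)/C(s_{t-1})\ne0$. For $t\ge2$, eliminating $X_{t-1}$ from (4) by means of (2) yields the identity

$$Y_t-\alpha_tY_{t-1}=G(s_t)u_t-\alpha_tD(s_{t-1})u_{t-1}+\eta_t-\alpha_t\varepsilon_{t-1}.\tag{6}$$

For $t\ge3$, the covariances of the right-hand side with $Y_1$, $Y_{t-1}$ and $Y_t$ are respectively $0$, $-\alpha_tr(s_{t-1})$ and $v(s_t)$. The first gives $\Sigma_{1,t}=\alpha_t\Sigma_{1,t-1}$, so by (5) no $\Sigma_{1,t}$ vanishes. Hence, for $3\le t\le T$,

$$\alpha_t=\frac{\Sigma_{1,t}}{\Sigma_{1,t-1}},\qquad r(s_{t-1})=\Sigma_{t-1,t-1}-\frac{\Sigma_{t-1,t}}{\alpha_t},\qquad v(s_t)=\Sigma_{t,t}-\alpha_t\Sigma_{t-1,t}.\tag{7}$$

These quantities can therefore be computed from $\Sigma$ alone, without knowing the parameter or the path.

### 3.2. Case of a hidden sequence of Markov states

The law of $Y_{1:T}$ is a mixture of the Gaussian laws above. By (C2), every path has positive weight.

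*Two equal finite Gaussian mixtures give the same total weight to each Gaussian law* [4]. Otherwise, subtracting their moment generating functions would give $\sum_jc_je^{Q_j}=0$, with nonzero $c_j$ and distinct real polynomials $Q_j$ vanishing at the origin. Choose $\xi\in\mathbb R^T$ at which the $Q_j$ take distinct values. For $j\ne k$, the difference $Q_j(\lambda\xi)-Q_k(\lambda\xi)$ is a nonconstant polynomial in $\lambda$. One exponential therefore dominates all the others as $\lambda\to+\infty$, and its coefficient must vanish, a contradiction.

Now let $T\ge4$, assume (R), and let an admissible $\Theta$ satisfy (N) and (V). Let an admissible $\Theta^*$ give the same law. The two models then have the same Gaussian components, with the same weights.

**Step 1: the labels.** By (5), every component has $\Sigma_{1,2}\ne0$. Applying (5) to the constant paths of $\Theta^*$ shows that $\Theta^*$ satisfies (N). Thus (7) holds in both models. At $t=3,4$, it determines the pair $(r(s_3),v(s_3))$ from $\Sigma$. Letting the component vary gives

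$$\{(r(i),v(i)):1\le i\le\kappa\}=\{(r^*(i),v^*(i)):1\le i\le\kappa\}.$$

The left-hand side has $\kappa$ elements, so we can relabel $\Theta^*$ to obtain $r^*=r$ and $v^*=v$.

**Step 2: the transition matrix.** By (5) and (7), $\Sigma$ determines

$$v(s_1),\ r(s_2),\ v(s_3),\ \dots,\ v(s_T).$$

By (V), it therefore determines the whole path, by the same rule in both models. Each path consequently has the same probability, mean and covariance under $\Theta$ and $\Theta^*$. Since $P(i,j)=\Pr(S_2=j\mid S_1=i)$, we get $P^*=P$.

**Step 3: the coefficients.** Take the constant path $(i,\dots,i)$ and omit $i$ from the notation. Here $\alpha_t=A$, so (7) gives $A^*=A$. With $m_0=y_0$, we have

$$m_t-Am_{t-1}=Gu_t-ADu_{t-1},\qquad 1\le t\le T.\tag{8}$$

For $t\ge2$ this is the expectation of (6), and for $t=1$ it follows from (4) and (C1). The left-hand side is common to both models. Condition (R) thus gives $G^*=G$ and $AD^*=AD$, so $D^*=D$. Then (C1) gives $C^*=C$, and (3) gives $B^*=B$, $\sigma_X^*=\sigma_X$ and $\sigma_Y^*=\sigma_Y$.

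This completes the proof of the main result.

**Proposition 1.** *Let $T\ge4$ and let the input satisfy (R). Every admissible parameter satisfying (N) and (V) is identifiable from this input. In particular, almost every admissible parameter is identifiable.*

## 4. Limits of the identifiability constraints

### 4.1. Case of degenerate parameters

The word "almost" cannot be removed from Proposition 1. The following admissible models fail to be identifiable even if the law of the observations is known for every input and every horizon.

1. If $\kappa=2$ and $\Gamma(1)=\Gamma(2)$, the law does not depend on $P$.
2. If $\kappa=1$, $C=0$ and $Du_0=y_0$, the law does not depend on $A$, $B$ or $\sigma_X$.
3. If $\kappa=1$, $A=0$ and $C\ne0$, then by (4) and (C1) the law depends only on $G$, $r$ and $v$. These are preserved by taking any $D^*$ near $D$, defining $C^*$ by (C1), and setting $B^*=(G-D^*)/C^*$ and $\sigma_X^*=|C/C^*|\sigma_X$.

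### 4.2. Case of a deficient input

Suppose that (R) fails, and let $\Theta$ be admissible. There are row vectors $\delta,\gamma$, not both zero, such that $\delta u_{t-1}=\gamma u_t$ for $1\le t\le T$.

If $\delta=0$, adding any multiple of $\gamma$ to $B(i)$ leaves (1) unchanged. If all the $C(i)$ vanish, the observations do not depend on $B$.

In the remaining case, take $h$ small enough that $H=1-h\,\delta u_0/x_0$ is positive, and set

$$X_t^*=HX_t+h\,\delta u_t.$$

Then $X_0^*=x_0$. Substitution shows that $(X_t^*,Y_t)$ satisfies (1)–(2) with the same $P$, $A$ and $\sigma_Y$, and with

$$B^*=HB+h(\delta-A\gamma),\qquad \sigma_X^*=H\sigma_X,\qquad C^*=\frac CH,\qquad D^*=D-\frac hH\,C\delta\tag{9}$$

in each regime. Constraint (C1) is preserved, because

$$C^*x_0+D^*u_0=\frac CH\,(x_0-h\,\delta u_0)+Du_0=y_0.$$

In a regime with $C(i)\ne0$, the vector $D^*(i)$ takes infinitely many values as $h$ varies.

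In all three cases, infinitely many admissible parameters give the same law, whereas $\Theta$ has only finitely many relabelings. This proves the converse to Proposition 1.

**Proposition 2.** *If an input does not satisfy (R), no admissible parameter is identifiable from it.*

## 5. Regimes with equal variances

Condition (V) excludes some useful models, such as those with a common sensor variance. It can be dropped when the input is rich enough to separate the paths through their means. Such a use of generic inputs is familiar from the study of mode observability [12].

Let $T\ge5$, and let an admissible $\Theta$ satisfy (N), with $\Gamma(1),\dots,\Gamma(\kappa)$ distinct. Let an admissible $\Theta^*$ give the same law. As in Step 1, $\Theta^*$ satisfies (N). Define linear forms on $\mathbb R^{2n}$ by

$$L_{ij}(u,u')=G(j)u'-\frac{C(j)A(j)}{C(i)}D(i)u,$$

and define $L^*_{kl}$ likewise. Call a time $t$ *good* if none of the nonzero forms $L_{ij}-L^*_{kl}$ vanishes at $z_t$. There are at most $\kappa^4$ such forms.

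### 5.1. Identification from three good times

Suppose that $\tau,\tau+1,\tau+2$ are good times in $\{3,\dots,T\}$. Let a path $s$ of $\Theta$ and a path $s^*$ of $\Theta^*$ give the same component $(m,\Sigma)$.

At each of these three times $t$, formula (7) shows that the two paths share $\alpha_t$, the value of $v$ at time $t$, and the value of $r$ at time $t-1$. The expectation of (6) gives

$$L_{s_{t-1}s_t}(z_t)=m_t-\alpha_tm_{t-1}=L^*_{s^*_{t-1}s^*_t}(z_t).$$

Since $t$ is good, these two forms coincide. The paths therefore also share $G$ at time $t$ and $D$ at time $t-1$, and hence $C$ at time $t-1$ by (C1).

For $t=\tau$ and $t=\tau+1$, we have now matched $\alpha_t$, $C(s_{t-1})$, and the values of $C,D,G,r,v$ at time $t$. By (3) and the definition of $\alpha_t$, it follows that $\Gamma(s_t)=\Gamma^*(s_t^*)$.

Each component has the same total weight in both models. Thus $(\Gamma(S_\tau),\Gamma(S_{\tau+1}))$ has the same law as its starred counterpart. The first marginal has $\kappa$ distinct atoms, so $\Gamma^*$ is a relabeling of $\Gamma$. After this relabeling, the joint law gives $P^*=P$.

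### 5.2. Existence of good times

Suppose first that the two laws agree for every $u_{1:T}$. Choosing $u_{1:T}$ outside finitely many hyperplanes makes the times $3,4,5$ good.

Suppose instead that a single input is given. Assume that any $2n$ of the vectors $z_3,\dots,z_T$ with indices of the same parity are linearly independent. This holds for almost every $u_{1:T}$, since such vectors involve disjoint input variables. Each nonzero form then vanishes at no more than $2(2n-1)$ of these times, so at most $(4n-2)\kappa^4$ of them are not good. If $T\ge12n\kappa^4$, the set $\{3,\dots,T\}$ contains $4n\kappa^4-1$ disjoint triples of consecutive times. This exceeds $(4n-2)\kappa^4$, so one triple consists of good times.

We have proved the following.

**Proposition 3.** *Let $\Theta$ be admissible and satisfy (N), with $\Gamma(1),\dots,\Gamma(\kappa)$ distinct.*

1. *If $T\ge5$, the laws of the observations for all inputs $u_{1:T}$ determine $\Theta$ among admissible parameters, up to relabeling.*
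2. *If $T\ge12n\kappa^4$, then $\Theta$ is identifiable from every single input $u_{1:T}$ outside a null set that does not depend on $\Theta$.*

## 6. Application to the State of Charge of a battery

In [1, Section 8.4], the state of charge $X_t$, the current $I_t$ and the voltage $Y_t$ are related by

$$X_t=X_{t-1}+B(S_t)I_t+\omega_t,\qquad Y_t=C(S_t)X_t+D_1(S_t)I_t+D_2(S_t)+\varepsilon_t,$$

under the constraint $y_0=C(i)x_0+D_2(i)$. The input $u_t=(I_t,1)$ has a constant coordinate, so (R) fails for every current profile.

The ambiguity (9) remains within this restricted model. For any $H>0$, the state $X_t^*=x_0+H(X_t-x_0)$ and the coefficients

$$B^*=HB,\qquad \sigma_X^*=H\sigma_X,\qquad C^*=C/H,\qquad D_2^*=D_2+(1-1/H)Cx_0$$

give the same voltages and satisfy the same constraint. With $H=2$, a discharge from 90% to 70% becomes a discharge from 90% to 50%. Information beyond current, voltage and initial charge, such as the battery capacity, is therefore needed to fix the scale.

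## 7. Discussion

Under (C1)–(C2) and for $T\ge4$, Propositions 1 and 2 settle structural identifiability from a given input. Almost every parameter is identifiable if (R) holds, and none is otherwise. Since (R) forces $T\ge2n$, the only horizons left undecided are $T=2,3$ with $n=1$. We have not described the exceptional parameters completely, nor considered vector-valued states or observations.

The proof also locates two gaps in the argument of [1]. First, equivalent models need not differ by a rescaling alone: transformation (9) includes a shift by the input and changes $D$, which [1] treats as always identifiable. Second, equality of two mixtures matches their components, but does not by itself show that the matching comes from one relabeling of the regimes. Under the conditions of Proposition 1, the expectation of (6) closes the first gap and its covariances close the second.
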